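# Merging for Boosting, Optimal to Within One Leaf

Claude

*Autonomous unpublished manuscript*

**Abstract** BP.InfoBoost builds a branching program by alternately dividing and merging leaves. Takimoto, Koya and Maruoka proved that leaves of conditional entropy $1-\gamma$ can be merged into $O(\log(1/\gamma))$ leaves of conditional entropy at most $1-c\gamma$, for fixed $0<c<1$. Later results on quantization confirm this order up to constant factors. We determine the worst-case number of leaves with an additive error of at most one, for all $0<\gamma,c<1$. The answer is expressed by elliptic integrals. The upper bound comes from a randomly shifted grid whose expected cost can be computed exactly, and the lower bound from an explicit family of samples. In particular, $\lceil \ln(100/\gamma)/(2\sqrt{1-c})\rceil$ leaves always suffice, and as $\gamma\to0$ the optimal number is $(\ln\frac1\gamma+\ln\ln\frac1\gamma+O(1))/(2\tau)$, where $\tanh\tau=c\tau$.

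**Key words** boosting, branching program, quantization, Hellinger distance, elliptic function

## 1. Introduction

Information-based boosting goes back to the analysis of top-down decision tree learning by Kearns and Mansour [7]. Mansour and McAllester [9] showed that merging nodes avoids the exponential growth of the tree. Takimoto, Koya and Maruoka [13] combined merging with exponential reweighting in the algorithm BP.InfoBoost, whose training error is at most the product of the conditional entropies of its layers. Each round of this algorithm poses the following problem. If the divided leaves have entropy $1-\gamma$, how many leaves must survive the merge for the entropy to be at most $1-c\gamma$? We write $k^*(\gamma,c)$ for the worst-case answer.

The merging theorem of [13, Theorem 3] gives $k^*=O(\log(1/\gamma))$ for fixed $c$. The construction in its proof uses

$$2+2\left\lceil \frac{\ln\bigl(2/((1-c)\gamma)\bigr)}{\ln\bigl((1+c)/(2c)\bigr)}\right\rceil \tag{1}$$

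classes, which is of order $\frac1{1-c}\log\frac1{(1-c)\gamma}$ for $c$ near 1. (The statement there has $\log(1+1/c)$ in the denominator, so its hidden constant depends on $c$.)

The same question has since been studied in information theory. For Shannon mutual information $I$ with a binary target, Bhatt, Nazer, Ordentlich and Polyanskiy [3] show that $\frac{52}{1-c}\max\{\log_2(1/I),1\}$ classes retain a fraction $c$, and that $\Omega(c\log(1/I))$ classes may be necessary. For the entropy used in boosting and a balanced target, $\gamma$ is a squared Hellinger distance. Pensia, Jog and Loh [10] show that $k$ classes preserve this distance within a factor $1800\max\{1,\log(2/\gamma)/k\}$, which is tight up to a constant. Kazemi, Pensia and Jog [6] extend this to other divergences. The additive loss of Shannon information is treated in [5], [15]; such bounds say little when the information is itself small. These results leave at least a constant factor open in $k^*$, and the gap is unbounded as $c\to1$.

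In this paper, we close the gap to a single leaf. For a parameter $\beta>-1$, let $\psi$ solve $\psi'=\sqrt{1+2\beta\psi^2+\psi^4}$ with $\psi(0)=0$, and let $K$ be the point where $\psi$ becomes infinite. For $k\ge2$, put

$$\Phi_{k,\beta}(\gamma)=\frac1d\left((1-\gamma)\psi(d)+\int_0^d\psi(t)^2\,dt\right),\qquad d=\frac Kk. \tag{2}$$

Let $N(\gamma,c)$ be the least $k\ge2$ such that $\Phi_{k,\beta}(\gamma)\le1-c\gamma$ for some $\beta>-1$. Our main result (Theorem 3) is

$$N(\gamma,c)-1\le k^*(\gamma,c)\le N(\gamma,c)\qquad\text{for all }0<\gamma,c<1.$$

No asymptotic assumption is involved. Estimating $N$ then shows that the correct dependence on $c$ is $1/\sqrt{1-c}$, and gives the first two terms of $k^*$ as $\gamma\to0$ (Theorem 4).

Several tools are borrowed. Rounding on a nonlinear scale is known as companding [2]; see [1] for minimax companders. Averaging over the shifts of a grid is the idea of dithering [11], and a similar averaging appears in Sas's theorem on inscribed polygons [12]. Our lower bound is a Lagrangian duality argument of the kind used for the $k$-median problem [4]. The addition formulas in Section 3 are classical. Our contribution is a scale on which the average is exactly affine in the entropy, together with samples and dual solutions that match it within one leaf.

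## 2. Preliminaries

Let $S=\{(x_1,y_1),\dots,(x_m,y_m)\}\subseteq X\times\{-1,+1\}$ be a sample and $D$ a distribution on its indices. For $f:X\to Z$ and $z\in Z$, write

$$P_z=\Pr_D(f(x_i)=z,\ y_i=1),\qquad Q_z=\Pr_D(f(x_i)=z,\ y_i=-1).$$

We call the values $z$ leaves and ignore those of probability zero. With the entropy function $G(q)=2\sqrt{q(1-q)}$ used in [13], the conditional entropy of the target is

$$H_D(Y|f)=\sum_{z\in Z}2\sqrt{P_zQ_z}.$$

Every finite list of nonnegative pairs $(P_z,Q_z)$ of total mass 1 arises in this way, from a sample with two examples per leaf. A *merge* is a function $g:Z\to M$, and its *classes* are the sets $g^{-1}(j)$. We will use the inequality

$$2\sqrt{PQ}\le Qs+P/s\qquad(s>0), \tag{3}$$

which is an equality when $P,Q>0$ and $s=\sqrt{P/Q}$.

For $0<\gamma,c<1$, we define $k^*(\gamma,c)$ as the least $k$ with the following property: for all $X$, $S$, $D$ and $f$ with $H_D(Y|f)=1-\gamma$, there is a merge $g$ with $|M|\le k$ and $H_D(Y|g\circ f)\le1-c\gamma$.

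## 3. A family of scales

This section collects the properties of $\psi$ that we need. Fix $\beta>-1$ and let $R(x)=1+2\beta x+x^2$, which is positive for $x\ge0$. Then $\psi:(-K,K)\to\mathbb R$ is given by

$$u=\int_0^{\psi(u)}\frac{dz}{\sqrt{R(z^2)}},\qquad K=\int_0^\infty\frac{dz}{\sqrt{R(z^2)}}.$$

It is odd, increasing and real analytic. For example, $\beta=1$ gives $\psi=\tan$. We put

$$\sigma=\psi^2,\qquad J(u)=\int_0^u\sigma(t)\,dt,\qquad p=\frac{R(\sigma)}{\sigma}=\sigma+\frac1\sigma+2\beta.$$

The substitution $z\mapsto1/z$ shows that

$$\sigma(K-u)=1/\sigma(u)\qquad(0<u<K). \tag{4}$$

Thus $\sigma(K/2)=1$, and $p$ decreases on $(0,K/2]$ to its minimum $2+2\beta$. On $(0,K)$ we have $\psi''=2\psi(\beta+\sigma)$ and $\sigma'=2\sigma\sqrt p$. We also have $\psi\ge\tanh$ there, because $\psi'\ge1-\psi^2$.

The following identities are forms of the addition theorems for elliptic integrals of the first and second kinds [14, Chapter 22]. We include a proof in our normalization.

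**Lemma 1:** *Let $0<v<u<K-v$, $s=\sigma(u)$, $y=\sigma(v)$ and $r=\psi(u+v)\psi(u-v)$. Then*

$$r=\frac{s-y}{1-sy},\qquad \sigma(u+v)+\sigma(u-v)=\frac{2(sR(y)+yR(s))}{(1-sy)^2}, \tag{5}$$

$$\psi(2v)=\frac{\sigma'(v)}{1-y^2},\qquad 2+2\psi'(2v)=\Bigl(y+\frac1y\Bigr)\sigma(2v), \tag{6}$$

$$\int_{u-v}^{u+v}\sigma(t)\,dt=\psi(2v)\,r+J(2v),\qquad \int_{u-v}^{u+v}\frac{dt}{\sigma(t)}=\frac{\psi(2v)}{r}+J(2v). \tag{7}$$

**Proof.** On the region $|u|+|v|<K$ we have $sy<1$ by (4). Consider on this region the function

$$T(u,v)=\frac{\psi(u)\psi'(v)+\psi'(u)\psi(v)}{1-sy}.$$

Differentiation gives

$$(1-sy)^2\,\partial_uT=\psi'(u)\psi'(v)(1+sy)+2\psi(u)\psi(v)\bigl(\beta(1+sy)+s+y\bigr).$$

The right side is symmetric in $u$ and $v$, so $\partial_uT=\partial_vT$. Hence $T(u,v)=T(u+v,0)=\psi(u+v)$. Applying this with $v$ and $-v$ gives (5). Setting $u=v$ in the two displays gives (6). We also obtain

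$$\sigma(u+v)-\sigma(u-v)=\frac{\sigma'(u)\sigma'(v)}{(1-sy)^2}=\psi(2v)\,\partial_ur.$$

So the two sides of the first identity in (7) have the same derivative in $u$, and they agree as $u\downarrow v$. The second identity follows on replacing $u$ by $K-u$. □

## 4. A merging scheme

Fix $k\ge2$ and $\beta>-1$, and let $d=K/k$ and $h=d/2$. On the interval $I=[h,K-h]$, the function $\psi(t+h)\psi(t-h)$ increases from $0$ to $\infty$. For $P,Q\ge0$, not both zero, we define the *position* of $(P,Q)$ as the point $t\in I$ with

$$\psi(t+h)\psi(t-h)=\sqrt{P/Q}.$$

In particular, the position is $h$ if $P=0$ and $K-h$ if $Q=0$. The next lemma averages the right side of (3) around the position.

**Lemma 2:** *If $t$ is the position of $(P,Q)$, then*

$$\int_{t-h}^{t+h}\Bigl(Q\sigma(u)+\frac P{\sigma(u)}\Bigr)du=2\sqrt{PQ}\,\psi(d)+(P+Q)J(d).$$

**Proof.** For $P,Q>0$ this follows from (7). For $P=0$ both sides equal $QJ(d)$. For $Q=0$ both sides equal $PJ(d)$ by (4). □

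Our scheme rounds positions to a shifted grid. For $\omega\in(0,d)$, let $u_j=\omega+(j-1)d$ for $1\le j\le k$. These are all the points of $\omega+d\mathbb Z$ in $[0,K)$. If $t_z$ is the position of $(P_z,Q_z)$, then exactly one $u_j$ lies in $[t_z-h,t_z+h)$, and we set $g_\omega(z)=j$.

**Theorem 1:** *Let $H_D(Y|f)=1-\gamma$. For every $k\ge2$ and $\beta>-1$, there is an $\omega\in(0,d)$ such that the merge $g_\omega:Z\to\{1,\dots,k\}$ satisfies*

$$H_D(Y|g_\omega\circ f)\le\Phi_{k,\beta}(\gamma).$$

**Proof.** Applying (3) to the $j$th class with $s=\sigma(u_j)$ and summing over $j$, we get

$$H_D(Y|g_\omega\circ f)\le\sum_z\left(Q_z\,\sigma(u_{g_\omega(z)})+\frac{P_z}{\sigma(u_{g_\omega(z)})}\right).$$

Choose $\omega$ uniformly at random. Then $u_{g_\omega(z)}$ is uniform on $[t_z-h,t_z+h)$. By Lemma 2, the expectation of the right side is exactly $\bigl((1-\gamma)\psi(d)+J(d)\bigr)/d=\Phi_{k,\beta}(\gamma)$. □

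The scheme is easy to derandomize. As $\omega$ moves from $0$ to $d$, each leaf changes its class at most once. Given the positions of $n$ leaves, sorting these events finds the best $\omega$ in $O(k+n\log n)$ real operations.

## 5. A matching sample

In this section we show that the guarantee of Theorem 1, for a suitable $\beta$, cannot be met by any merge with $k-1$ classes. We first construct a continuum of leaves and discretize it at the end.

The construction rests on the polynomial

$$\begin{aligned}
B(x,s,y)&=2x\bigl(sR(y)+yR(s)\bigr)-x^2(1-sy)^2-(s-y)^2\\
&=2(xs+xy+sy)-x^2-s^2-y^2+2xsy(4\beta+x+s+y)-x^2s^2y^2.
\end{aligned}$$

For $t,u,v\in(0,K)$ we write $x=\sigma(t)$, $s=\sigma(u)$, $y=\sigma(v)$ and

$$\kappa(t,u,v)=\frac{B(x,s,y)}{xsy}.$$

This function is symmetric in its three arguments, and by (4) it is unchanged under $(t,u)\mapsto(K-t,K-u)$. If $v<u<K-v$, then (5) gives

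$$B(x,s,y)=(1-sy)^2\bigl(\sigma(u+v)-x\bigr)\bigl(x-\sigma(u-v)\bigr). \tag{8}$$

In that case $\kappa$ has the same sign as $v-|t-u|$.

Let $\theta=4(1-\beta^2)$ and $\chi=(1/\sigma-\sigma)/\sqrt p$. From $\sigma'=2\sigma\sqrt p$ and $\sigma+1/\sigma=p-2\beta$ we get

$$\chi'=-2\Bigl(\sigma+\frac1\sigma\Bigr)+\frac{(\sigma-1/\sigma)^2}{p}=-p-\frac\theta p. \tag{9}$$

For $0<v<K/2$, define

$$A(v)=\int_{-v}^v\frac{(y-\sigma(t))^2}{y\,R(\sigma(t))}\,dt,\qquad C(v)=4v+2\psi(2v)-\Bigl(y+\frac1y\Bigr)J(2v).$$

We begin with two lemmas about these functions.

**Lemma 3:** *We have $A(v)>0$ and $C(v)>0$. For $v<u<K-v$,*

$$\int_{u-v}^{u+v}\kappa(t,u,v)\,dt=\theta A(v)+C(v)p(u), \tag{10}$$

$$\int_{u-v}^{u+v}\frac{\kappa(t,u,v)}{p(t)}\,dt=C(v)-A(v)p(u). \tag{11}$$

**Proof.** Within this proof, integrals are over $t\in[u-v,u+v]$, and $[\,\cdot\,]$ denotes the value at $t=u+v$ minus the value at $t=u-v$. We take $r$ as in Lemma 1 and abbreviate

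$$a=\psi(2v),\quad j=J(2v),\quad n=1+y^2,\quad b=4y+2\beta n,\quad R=R(y),\quad \bar p=p(u).$$

Write $q=y\kappa=q_+x+q_0+q_-/x$, where

$$q_+=-\frac{(1-sy)^2}s,\qquad q_-=-\frac{(s-y)^2}s,\qquad q_0=2R+2y\bar p.$$

These coefficients satisfy

$$q_++q_-=b-n\bar p,\qquad q_+r=q_-/r=y\bar p-R. \tag{12}$$

Hence (7) gives $\int q\,dt=A_0+C_0\bar p$, with

$$A_0=2R(2v-a)+bj,\qquad C_0=2y(2v+a)-nj=yC(v).$$

We turn to the second integral. By (9), $\theta q/p=-\partial_t(q\chi)+\chi\,\partial_tq-qp$. Moreover,

$$\begin{aligned}
\chi\,\partial_tq&=2(q_++q_-)-2(q_+x^2+q_-x^{-2}),\\
qp&=q_++q_-+(q_+x^2+q_-x^{-2})+q_0(x+1/x)+2\beta q,\\
\tfrac12\partial_t^2q&=q_++q_-+3(q_+x^2+q_-x^{-2})+4\beta(q-q_0).
\end{aligned}$$

Combining these, we have

$$\frac{\theta q}p=-\partial_t(q\chi)-\tfrac12\partial_t^2q+2(q_++q_-)+2\beta q-q_0\Bigl(x+\frac1x+4\beta\Bigr). \tag{13}$$

By (8), $q$ vanishes at $t=u\pm v$ for all $u$. Therefore $[q\chi]=0$ and $-[\partial_tq]=[\partial_uq]$. Differentiating (7) gives $[x]=a\,\partial_ur$ and $[1/x]=a\,\partial_u(1/r)$. Since $(\partial_us)^2=4s^2\bar p$,

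$$\partial_uq_+\cdot\partial_ur=4\bar p\,(1-y^2)\frac{1+sy}{1-sy}=4\bar p\,(n+2yr).$$

Replacing $s$ by $1/s$ gives $\partial_uq_-\cdot\partial_u(1/r)=4\bar p\,(n+2y/r)$. Thus

$$-\tfrac12[\partial_tq]=4a\bar p\,\bigl(n+y(r+1/r)\bigr).$$

Now integrate (13) using (7). The terms containing $r+1/r$ add up to $2a(y\bar p-R)(r+1/r)$, which equals $2a(b-n\bar p)$ by (12). We obtain

$$\theta\int\frac qp\,dt=2a(b+n\bar p)+4v(b-n\bar p)+2\beta(A_0+C_0\bar p)-4(R+y\bar p)(j+4\beta v).$$

The coefficient of $\bar p$ on the right is $2R(a-2v)-bj=-A_0$. The remaining part is $(2b-4\beta R)(a+2v)+(2\beta b-4R)j$. This equals $\theta C_0$, because $2b-4\beta R=2\theta y$ and $2\beta b-4R=-\theta n$.

Suppose $\beta\ne1$, so that $\theta\ne0$. Multiplying by $s/\theta$, we have shown that

$$\int_{u-v}^{u+v}\frac{B(\sigma(t),s,y)}{R(\sigma(t))}\,dt=C_0s-\frac{A_0}\theta R(s).$$

Both sides are real analytic in $u$ for $|u|<K-v$, so the identity also holds at $u=0$. Since $B(x,0,y)=-(x-y)^2$, this gives $A_0=\theta yA(v)$. So (10) and (11) hold for $\beta\neq1$, and by continuity in $\beta$ they hold for $\beta=1$.

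Finally, $A(v)>0$ by definition. The left side of (11) is positive by (8), so $C(v)>0$. □

**Lemma 4:** *For $0<v<K/2$, we have $C'(v)\ge p(v)A'(v)\ge0$.*

**Proof.** Here $y<1$. Let $y'=\sigma'(v)=2y\sqrt{p(v)}$. Applying (7) to the interval $[v,2v]$ gives $J(2v)=2J(v)+y\psi(2v)\ge y\psi(2v)$. By the two identities in (6),

$$C'(v)=\frac{y'(1-y^2)}{y^2}J(2v)\ge\frac{y'^2}y=2y'\sqrt{p(v)}.$$

On the other hand, $(\psi/\psi')'=(1-\sigma^2)/R(\sigma)$, and so

$$0\le A'(v)=y'\int_{-v}^v\frac{1-\sigma^2/y^2}{R(\sigma)}\,dt\le y'\int_{-v}^v\frac{1-\sigma^2}{R(\sigma)}\,dt=\frac{2y'}{\sqrt{p(v)}}.\qquad\square$$

We can now define the leaves. For the rest of this section, let $y=\sigma(h)$ with $h=K/(2k)$, and put

$$\rho(t)=A(h)+\frac{C(h)}{p(t)},\qquad \lambda=\theta A(h)^2+C(h)^2.$$

The leaves are the points $t\in I=[h,K-h]$. With $x=\sigma(t)$, the densities of positive and negative examples are, respectively,

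$$\eta(t)=\rho(t)\frac{(x-y)^2}{xy},\qquad \xi(t)=\rho(t)\frac{(1-xy)^2}{xy},$$

up to the normalizing factor $\Omega=\int_I(\xi+\eta)\,dt$. They are continuous on $I$ and positive in its interior. They have the same integral, since $\xi(K-t)=\eta(t)$. By (5), the position of $(\eta(t),\xi(t))$ is $t$.

Let $\phi(t)=2\rho(t)(p(t)+p(h))$. Exchanging $x$ and $s$ in the definition of $B$ gives

$$\xi(t)\sigma(u)+\frac{\eta(t)}{\sigma(u)}=\phi(t)-\rho(t)\kappa(t,u,h). \tag{14}$$

The next lemma bounds the entropy contributed by an arbitrary class.

**Lemma 5:** *We have $\lambda>0$, and every measurable $U\subseteq I$ satisfies*

$$2\sqrt{\int_U\xi\,dt\int_U\eta\,dt}\ \ge\ \int_U\phi\,dt-\lambda.$$

**Proof.** We claim that

$$\int_U\rho(t)\kappa(t,u,h)\,dt\le\lambda\qquad\text{for all }u\in(0,K). \tag{15}$$

First let $h<u<K-h$. By (8), the integrand is positive exactly when $|t-u|<h$. By Lemma 3, its integral over this range is

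$$A(h)\bigl(\theta A(h)+C(h)p(u)\bigr)+C(h)\bigl(C(h)-A(h)p(u)\bigr)=\lambda.$$

This proves (15) for such $u$, and also $\lambda>0$.

Next let $0<u<h$. We use (8) and Lemma 3 with the roles of $u$ and $h$ exchanged. The integrand is positive exactly when $|t-h|<u$, and its integral over this range is

$$\Psi(u)=A(h)\bigl(\theta A(u)+C(u)p(h)\bigr)+C(h)\bigl(C(u)-A(u)p(h)\bigr).$$

Lemma 4 gives $C'(u)\ge p(u)A'(u)\ge p(h)A'(u)$. Hence

$$\Psi'(u)\ge A(h)\bigl(\theta+p(h)^2\bigr)A'(u)\ge0,$$

because $\theta+p(h)^2\ge\theta+(2+2\beta)^2=8(1+\beta)$. So $\Psi(u)\le\Psi(h)=\lambda$.

The case $u>K-h$ follows by the reflection $(t,u)\mapsto(K-t,K-u)$. The cases $u=h$ and $u=K-h$ follow by continuity. This proves (15).

The lemma is trivial if $U$ has measure zero. Otherwise, choose $u$ with $\sigma(u)^2=\int_U\eta\big/\int_U\xi$, integrate (14) over $U$, and apply (15). □

Before merging, the conditional entropy of these leaves is

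$$E(\beta)=\frac1\Omega\int_I2\sqrt{\xi\eta}\,dt.$$

We check that $\beta$ can be tuned to any prescribed entropy.

**Lemma 6:** *For each fixed $k\ge2$, the function $E(\beta)$ takes every value in $(0,1)$.*

**Proof.** Since $E$ is continuous, it suffices to find its limits. Put $w=\ln\sigma(t)$ and $W=\ln(1/y)$. Then $I$ corresponds to $|w|\le W$, with $p=2\cosh w+2\beta$ and $dt=dw/(2\sqrt p)$. The length of $I$ satisfies $|I|\ge K/2$. Let $\mu$ be the mean of $\sinh^2(w/2)$ on $I$ under the weight $\rho(t)\,dt$. Then

$$\frac{1-E}{1+E}=\frac{\int_I(\sqrt\xi-\sqrt\eta)^2\,dt}{\int_I(\sqrt\xi+\sqrt\eta)^2\,dt}=\coth^2(W/2)\,\frac\mu{1+\mu}. \tag{16}$$

The weight $\rho$ decreases in $|w|$. By Chebyshev's integral inequality and $\sqrt p\ge2|\sinh(w/2)|$,

$$\mu\le\frac1{|I|}\int_I\sinh^2(w/2)\,dt\le\frac{\cosh(W/2)-1}{|I|}.$$

So (16) is at most $\cosh(W/2)/|I|$. As $\beta\to-1$ we have $K\to\infty$, and $W\to0$ because $\tanh h\le\psi(h)<1$. Thus $E\to1$.

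Now let $\beta\to\infty$. We have $K/2\le|I|\le W/\sqrt{2\beta}$, while

$$K\sqrt{2\beta}=\frac12\int_{-\infty}^\infty\Bigl(1+\frac{\cosh w}\beta\Bigr)^{-1/2}dw\to\infty.$$

Hence $W\to\infty$. In the variable $w$, the weight defining $\mu$ is proportional to $A(h)p^{-1/2}+C(h)p^{-3/2}$. On every fixed bounded interval, the ratio of its maximum to its minimum tends to 1. Comparing a given bounded interval with arbitrarily longer ones shows that its share of the total weight tends to 0. So $\mu\to\infty$, and (16) gives $E\to0$. □

These lemmas yield the converse of Theorem 1.

**Theorem 2:** *For every $k\ge2$ and $0<\gamma<1$, there are a $\beta>-1$, a finite sample, a distribution $D$ and a function $f$ with the following properties. The two labels are equally likely, $H_D(Y|f)=1-\gamma$, and every merge $g$ with at most $k-1$ classes satisfies*

$$H_D(Y|g\circ f)>\Phi_{k,\beta}(\gamma).$$

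**Proof.** Choose $\beta$ with $E(\beta)=1-\gamma$ by Lemma 6. By Lemma 5, every measurable partition of $I$ into at most $k-1$ classes has conditional entropy at least

$$V=\frac1\Omega\left(\int_I\phi\,dt-(k-1)\lambda\right).$$

To evaluate $V$, we average (14) over $u\in[t-h,t+h]$ for $t$ in the interior of $I$. By (10), the symmetry of $\kappa$, and (9),

$$\rho(t)\int_{t-h}^{t+h}\kappa(t,u,h)\,du=\rho(t)\bigl(\theta A(h)+C(h)p(t)\bigr)=\lambda-A(h)C(h)\chi'(t).$$

Together with Lemma 2, this gives

$$\frac{2\sqrt{\xi\eta}\,\psi(d)+(\xi+\eta)J(d)}d=\phi-\frac\lambda d+\frac{A(h)C(h)}d\chi'.$$

Integrate over $I$ and divide by $\Omega$. Since $|I|=(k-1)d$ and $-\chi(K-h)=\chi(h)>0$, we get

$$V=\Phi_{k,\beta}(\gamma)+\frac{2A(h)C(h)\chi(h)}{d\,\Omega}>\Phi_{k,\beta}(\gamma).$$

It remains to pass to a finite sample. Cut $I$ into $n$ equal intervals, and make each interval a leaf whose masses are the integrals of $\eta/\Omega$ and $\xi/\Omega$. The resulting entropy $E_n$ is at least $1-\gamma$ by the Cauchy–Schwarz inequality. It tends to $1-\gamma$ by the uniform continuity of $\xi$ and $\eta$.

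Multiply all masses by $\alpha_n=(1-\gamma)/E_n$, and add two leaves with masses $((1-\alpha_n)/2,\,0)$ and $(0,\,(1-\alpha_n)/2)$. The labels are equally likely and the entropy is exactly $1-\gamma$. Since $\sqrt{PQ}$ is nondecreasing in each argument, any merge into at most $k-1$ classes has entropy at least $\alpha_nV$. This exceeds $\Phi_{k,\beta}(\gamma)$ for large $n$. □

## 6. The optimal number of leaves

Recall the number $N(\gamma,c)$ defined after (2). It is finite, since $\Phi_{k,\beta}(\gamma)\to1-\gamma$ as $k\to\infty$. Our main result now follows from the two preceding theorems.

**Theorem 3:** *For all $0<\gamma<1$ and $0<c<1$,*

$$N(\gamma,c)-1\le k^*(\gamma,c)\le N(\gamma,c).$$

**Proof.** The upper bound follows from Theorem 1. The lower bound is trivial if $N=2$. If $N\ge3$, then $\Phi_{N-1,\beta}(\gamma)>1-c\gamma$ for every $\beta$. So Theorem 2 with $k=N-1$ gives a sample for which $N-2$ classes do not suffice. □

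To compare this with (1), we derive estimates in elementary functions.

**Theorem 4:** *(a) For all $0<\gamma,c<1$,*

$$k^*(\gamma,c)\le\left\lceil\frac{\ln(100/\gamma)}{2\sqrt{1-c}}\right\rceil.$$

*(b) Fix $0<c_0<1$. For $c_0\le c<1$, let $\tau>0$ solve $\tanh\tau=c\tau$. As $\gamma\to0$, uniformly in $c$,*

$$k^*(\gamma,c)=\frac{\ln(1/\gamma)+\ln\ln(1/\gamma)+O(1)}{2\tau}.$$

**Proof.** Let $\nu=1+\beta$ and $\delta=\psi'-1+\psi^2$. The condition $\Phi_{k,\beta}(\gamma)\le1-c\gamma$ is equivalent to

$$\Lambda:=\frac1d\int_0^d\Bigl(\sigma+\frac{1-\gamma}\gamma\,\delta\Bigr)dt\le1-c. \tag{17}$$

We have $\delta(0)=0$ and $\delta'=2\psi(\delta+\nu)$, so $\delta(t)=\nu\bigl(\exp(2\int_0^t\psi)-1\bigr)$. From $\psi\ge\tanh$ we get

$$\delta(t)\ge\nu\sinh^2t\ge\nu\tanh^2t. \tag{18}$$

If $\nu\le1/2$, then $\psi'^2=1+\sigma(2\beta+\sigma)\le1$ on $[0,K/2]$. In that case,

$$\psi(t)\le t,\qquad\delta(t)\le\nu(e^{t^2}-1)\qquad(0\le t\le d). \tag{19}$$

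Next we estimate $K$. Put $\epsilon=\sqrt{\nu/2}$. The substitution $w=(z-1/z)/2$ gives

$$K=\int_0^\infty\frac{dw}{\sqrt{(w^2+1)(w^2+\epsilon^2)}}.$$

This shows that $\epsilon K$ increases with $\epsilon$. The denominator is at most $(w+1)(w+\epsilon)$, and the symmetry $w\mapsto\epsilon/w$ gives $K\le2\int_0^{\sqrt\epsilon}(w^2+\epsilon^2)^{-1/2}dw$. Therefore

$$K\ge\ln(1/\epsilon)\quad(\epsilon<1),\qquad K\le\ln(5/\epsilon)\quad(\epsilon\le1/2). \tag{20}$$

For (a), take $\nu=\gamma/2$ and let $k$ be the stated bound. By (20), $K\le\frac12\ln(100/\gamma)$, so $d\le\sqrt{1-c}<1$. By (19), $\sigma\le t^2$ and $\delta\le\gamma t^2$ on $[0,d]$. Thus $\Lambda\le2d^2/3\le1-c$, and Theorem 1 applies.

For (b), let $\Gamma=\ln(1/\gamma)$ and

$$F(z)=1-\frac{\tanh z}z=\int_0^1\tanh^2(zt)\,dt.$$

Then $F$ is increasing, $F(z)/z^2$ is decreasing, and $F(\tau)=1-c$. We have $\tau\le\tau_0$, where $\tau_0$ corresponds to $c_0$. Implied constants below depend only on $c_0$. Since $1=O(1/\tau)$, Theorem 3 lets us estimate $N$ in place of $k^*$.

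For the upper bound, take $\nu=\gamma/\Gamma$. Then $2K\le\Gamma+\ln\Gamma+\ln50$. For $t\le d\le\tau_0$, (19) gives $\delta=O(\nu t^2)$. Since $(\psi-\tanh)'\le\delta$, we also have $\psi(t)\le\tanh t+O(\nu t^3)$. Consequently

$$\Lambda\le\bigl(1+O(1/\Gamma)\bigr)F(d).$$

The function $zF'(z)/F(z)$ is positive and continuous on $(0,\tau_0]$ and tends to 2 at 0, so it is bounded away from zero. Hence there is a constant $C_1$ such that, for small $\gamma$, (17) holds whenever $d\le\tau/(1+C_1/\Gamma)$. This gives

$$N\le\left\lceil\frac{(1+C_1/\Gamma)K}\tau\right\rceil\le\frac{\Gamma+\ln\Gamma+O(1)}{2\tau}.$$

For the lower bound, assume $\gamma<1/4$ and let $k$ and $\beta$ be any pair satisfying (17). Put $\zeta=\epsilon^2/\gamma$. By (18) and $\psi\ge\tanh$,

$$F(\tau)\ge\Lambda\ge(1+\zeta)F(d).$$

So $d\le\tau$, and the monotonicity of $F(z)/z^2$ gives $d\le\tau/\sqrt{1+\zeta}$. In other words, $2\tau k\ge2K\sqrt{1+\zeta}$.

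If $\zeta\le4$, then $\sqrt{1+\zeta}\ge1+\zeta/4$, and $2K\ge\Gamma-\ln\zeta\ge\Gamma-\ln4$ by (20). Using $z\ge\ln z$, we get

$$2\tau k\ge\Gamma-\ln\zeta+\zeta\,\frac{\Gamma-\ln4}4\ge\Gamma+\ln\frac{\Gamma-\ln4}4.$$

If $\zeta>4$, the monotonicity of $\epsilon K$ gives $2\tau k\ge2K\sqrt\zeta\ge2(\Gamma-\ln4)$. In both cases $2\tau k\ge\Gamma+\ln\Gamma-O(1)$. □

As $c\to1$ we have $\tau\sim\sqrt{3(1-c)}$. So the factor $1/\sqrt{1-c}$ in (a) is necessary, and it replaces the factor $1/(1-c)$ in (1). The gain is already large for moderate parameters. For $\gamma=0.01$ and $c=0.9$, formula (1) gives 284 classes and Theorem 4(a) gives 15.

Finally, we return to boosting. In round $t$, BP.InfoBoost divides its leaves by a weak hypothesis $h_t$ and merges the resulting leaf function $\tilde\ell_t$ into $\ell_t$. For any merging scheme, its training error is at most $\prod_tH_{D_t}(Y|\ell_t)$, where $D_t$ is the distribution of round $t$ [13, Theorem 1]. If $H_{D_t}(Y|\tilde\ell_t)=1-\gamma_t$ with $0<\gamma_t<1$, then our scheme achieves training error at most $\prod_t(1-c\gamma_t)$ with $N(\gamma_t,c)$ classes in round $t$. To keep leaves with different values of $h_t$ apart, as the definition of the algorithm asks, we split each class in two. This does not increase the entropy, and the same step is needed for the scheme of [13].

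## 7. Remarks and future works

(1) Theorem 3 leaves two possible values, and we do not decide between them in general. The upper one does occur for every $\gamma$ and every $k\ge2$. Take $\beta$ and the sample from Theorem 2, and let $V'$ be the least entropy attainable on it with $k-1$ classes. Then $1-\gamma<\Phi_{k,\beta}(\gamma)<V'\le1$. Every $c$ with $\Phi_{k,\beta}(\gamma)\le1-c\gamma<V'$ has $k^*=N=k$.

(2) The results can also be read with a fixed budget. Let $\Phi_k(\gamma)=\inf_\beta\Phi_{k,\beta}(\gamma)$. Then $k$ classes always achieve entropy at most $\Phi_k(\gamma)$, and on some sample $k-1$ classes do not.

(3) Our optimality statement concerns the worst case. On a particular sample a better merge may exist; for Shannon entropy, the best one can be found by dynamic programming [8].

(4) Lemma 2 depends on the specific form of $G$. We do not know whether Shannon entropy, or a multiclass entropy, admits a similar characterization within a bounded number of leaves.
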